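# A critical Maxwell-Wagner time for excitation fronts in non-ideal cables

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-ideal cable model places a resistance in series with the membrane capacitance, which then charges with a Maxwell-Wagner time $\tau_M$. It was introduced to explain subthreshold voltage spectra. We ask how such a cable conducts the leading edge of a spike, modeled as a monotone front in a uniform cable with a bistable ionic current, one activation variable and frozen recovery. We prove that the added resistance makes the front faster. More generally, among capacitors composed of Debye relaxations, lowering the real part of the capacitance at all frequencies raises the velocity. If activation is instantaneous, a front exists if and only if $\tau_M$ is below a critical time $\tau_*$, given by an equal-area rule. Under a non-degeneracy condition, the velocity diverges as $L/(\tau_*-\tau_M)$, with $L$ explicit. If activation takes a finite time and the conductance at fixed activation is positive, a front always exists. As the activation time tends to zero, the velocity stays bounded for $\tau_M<\tau_*$, but grows in proportion to the activation rate for $\tau_M>\tau_*$. A numerical estimate for Hodgkin-Huxley channels gives $\tau_*\approx0.02$ ms, far below the 1.5 ms fitted to cortical spectra.

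## 1 Introduction

Cable theory accounts both for the filtering of synaptic inputs [1] and for the conduction of action potentials [2]. The same membrane capacitance enters the two problems, so a change made for the sake of one has consequences for the other.

Bédard and Destexhe [3] proposed such a change to explain the voltage spectra of cortical neurons. They added a resistance $r_{sc}$ in series with the capacitance $c_m$, and fitted the Maxwell-Wagner time $\tau_M=r_{sc}c_m$ at 1.5 ms. Their analysis is passive, as are a later study of waves in a related cable [4] and an alternative account of the spectra [5]. To our knowledge, the effect of $\tau_M$ on regenerative conduction has not been determined.

The closest mathematical results concern bistable fronts with an instantaneous ionic current. The ideal capacitor is classical [6]. Fronts also exist when the time derivative is supplemented by buffers [7] or by a memory term, in which case velocity bounds are known [8]. Kitamachi and Ishii [9] recently proved existence, uniqueness and monotonicity of the profile when the time derivative is fractional. Read as circuits, all these models have a capacitive admittance that is unbounded at high frequencies. The non-ideal capacitor was designed to remove this property.

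We show here that removing it creates a threshold. For arbitrary superpositions of Debye relaxations, including the fractional case of [9], we give a necessary and sufficient condition for a monotone front to exist, and we compare the velocities of different capacitors. For the capacitor of [3], we then find the velocity laws for fast activation below, above and near the threshold.

## 2 Materials and Methods

We consider an infinite uniform cable with resting potential $0$ and excited potential $1$:

$$
\frac{\partial^2V}{\partial x^2}=i_c+J(V,m),\qquad \delta\,\tau_a(V)\frac{\partial m}{\partial t}=m_\infty(V)-m. \tag{1}
$$

The axial resistance $r_i$ is set to 1; restoring it multiplies velocities by $r_i^{-1/2}$. Here $i_c$ is the capacitive current, $J$ the outward ionic current and $m$ the activation variable. The factor $\delta\ge0$ scales the activation time, and $\delta=0$ means $m=m_\infty(V)$. Recovery variables are held at rest, as is usual for the leading edge (see [10]).

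**Channels.** The functions $J:[0,1]^2\to\mathbb R$ and $m_\infty:[0,1]\to[0,1]$ are $C^1$, and $\tau_a$ is positive and continuous on $[0,1]$. We assume throughout:

- Activation is regenerative: $J_m\le0$ and $m_\infty'\ge0$.
- The steady-state current $j(v)=J(v,m_\infty(v))$ vanishes at $0$, $a$ and $1$. It is positive on $(0,a)$ and negative on $(a,1)$, with $j'(0)>0$ and $\int_0^1j<0$.
- Whenever $\delta>0$ is considered, the conductance at fixed activation is positive: $J_v>0$.

We write $w(v)=-J_m(v,m_\infty(v))\,m_\infty'(v)\ge0$.

**Capacitor.** The complex capacitance has the form

$$
c(\omega)=c_0+\int_0^\infty\frac{\rho(d\tau)}{1+i\omega\tau}. \tag{2}
$$

Here $c_0\ge0$, $\rho$ is a nonnegative measure on $(0,\infty)$ with $\int\rho(d\tau)/(1+\tau)<\infty$, and they are not both zero. In the time domain,

$$
i_c(t)=c_0\dot V(t)+\int_0^\infty k(s)\dot V(t-s)\,ds,\qquad k(s)=\int\frac{e^{-s/\tau}}{\tau}\,\rho(d\tau).
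$$

The kernel $k$ is nonincreasing, integrable near $0$, and tends to $0$ at infinity. The admittance

$$
Y(\mu)=c_0\mu+\int\frac{\mu\,\rho(d\tau)}{1+\mu\tau}\qquad(\mu>0)
$$

increases from $0$ to a limit $g\in(0,\infty]$, the *high-frequency conductance*. If $g<\infty$, then $c_0=0$ and $k\le g$.

The *non-ideal capacitor* of [3] is $c(\omega)=c_m/(1+i\omega\tau_M)$, with $g=c_m/\tau_M=1/r_{sc}$. Equation 2 also includes the ideal capacitor, the Cole-Cole law [11] and the kernel $k(s)\propto s^{-\alpha}$ of [9]. These three have $g=\infty$, for fractional exponents in $(0,1)$.

**Fronts.** A *front* is a solution of Eq. 1 that depends only on $t+x/\theta$, with $0<\theta<\infty$ and $0\le m\le1$. Its voltage profile is $C^2$, has a positive bounded derivative, and rises from $0$ at $-\infty$ to $1$ at $+\infty$. We denote its velocity by $\theta_f$. The letter $C$ denotes positive constants that may change from line to line.

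## 3 Results

We first express the front equation as an energy balance. From it we obtain the existence criterion, the ordering of velocities, and the behavior around the critical time.

### 3.1 Energy balance along the front

#### 3.1.1 Membrane current as a function of voltage

Let $p(v)$ be the rate of rise at the moment the voltage equals $v$, and put

$$
T(s,v)=\int_s^v\frac{dy}{p(y)},\qquad S(s,v)=\int_s^v\frac{dy}{\delta\,\tau_a(y)\,p(y)}.
$$

The capacitive current, and the lag $\ell=m_\infty-m$ obtained by integrating the gating equation, are

$$
i_c[p](v)=c_0p(v)+\int_0^vk(T(s,v))\,ds,\qquad \ell[p](v)=\int_0^vm_\infty'(s)\,e^{-S(s,v)}\,ds. \tag{3}
$$

With the convention $1/0=\infty$, these formulas apply to every bounded continuous $p\ge0$, and to $\delta=0$. The lag adds an outward current $D[p]=J(v,m_\infty-\ell)-j$. The total current and its integral are

$$
I[p]=j+i_c[p]+D[p],\qquad W[p](v)=\int_0^vI[p](y)\,dy.
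$$

By Eq. 3, $I[p](v)$ depends only on the values of $p$ on $(0,v]$, and it is **nondecreasing in $p$**. Moreover,

$$
I[p]\ge j,\qquad i_c[\mu v]=Y(\mu)\,v,\qquad 0\le D[p](v)\le C\min\Big(v,\ \delta\sup_{(0,v]}p\Big). \tag{4}
$$

Here $\mu v$ stands for the function $p(v)=\mu v$, and $C$ depends only on the channels. The last bound uses $S(s,v)\ge(v-s)/(C\delta\sup p)$.

Along a front, the spatial gradient $P=p/\theta$ satisfies $PP'=I[\theta P]$. The right side is bounded, so $P$ has limits at $0$ and $1$. These limits vanish because the voltage is bounded. Hence

$$
P(v)^2=2W[\theta P](v). \tag{5}
$$

Conversely, a bounded positive solution of Eq. 5 on $(0,1)$ defines a front if $\int dv/P$ diverges at both ends.

#### 3.1.2 The capacitive term in Fourier space

For $p>0$, let $t(s)$ be a primitive of $1/p$, and let $\phi(\omega)=\int_0^ve^{i\omega t(s)}ds$. Then

$$
\int_0^vi_c[p](y)\,dy=\frac1{2\pi}\int_{-\infty}^\infty\operatorname{Re}c(\omega)\,|\phi(\omega)|^2\,d\omega. \tag{6}
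$$

For the term $c_0$ this is Plancherel's theorem. A relaxation of unit weight and time constant $\tau$ contributes

$$
\int_0^v\!\!\int_0^v\frac{e^{-|t(y)-t(s)|/\tau}}{2\tau}\,ds\,dy=\frac1{2\pi}\int\frac{|\phi(\omega)|^2}{1+\omega^2\tau^2}\,d\omega,
$$

and integration against $\rho$ gives Eq. 6. Identities of this kind are standard for Volterra equations [12].

#### 3.1.3 Selection of the velocity

As in [2], we locate the velocity by following the solution that leaves rest for each trial value $\theta>0$.

A *trajectory* is a continuous solution $P$ of Eq. 5 on $[0,b]$, with $0<b\le1$, which is positive on $(0,b)$ and satisfies $b=1$ or $P(b)=0$. It *overshoots* if $b=1$ and $P(1)>0$.

A continuous function $P$ is *regular* on $(0,b)$ if $P(v)/v$ lies between two positive constants on each $(0,b']$ with $b'<b$. A *subsolution* is a regular function with $P^2\le2W[\theta P]$.

The following facts are proved in Appendix 1.

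- **(S1)** Each $\theta$ has exactly one trajectory $P_\theta$. It is regular, and its endpoint satisfies $b_\theta>a$.
- **(S2)** If $P$ is a subsolution on $(0,b)$, then $b_\theta\ge b$ and $P_\theta\ge P$.
- **(S3)** A front exists if and only if some $\theta$ overshoots. The front is then unique up to translation, and the overshooting values form the interval $(\theta_f,\infty)$.
- **(S4)** If overshooting pairs $(\theta_n,\delta_n)$ tend to $(\theta,\delta)$ with $\theta>0$, then the trajectory for $(\theta,\delta)$ overshoots or is a front.

### 3.2 Existence of fronts and the critical time

Define

$$
g_*=\max_{0<v\le1}\Big(-\frac{2}{v^2}\int_0^vj(s)\,ds\Big). \tag{7}
$$

The expression in parentheses is negative on $(0,a]$. At $v=1$ it is positive and has a negative derivative. Thus $g_*>0$, and the maximum is attained at some $v_*\in(a,1)$. There,

$$
j(v_*)+g_*v_*=0,\qquad\int_0^{v_*}\big(j(s)+g_*s\big)\,ds=0,
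$$

so the line $-g_*v$ cuts equal areas from the current-voltage curve.

**Result 1.** *Consider any capacitor of the form (2).*

*(a) For $\delta=0$, a front exists if and only if $g>g_*$. For the non-ideal capacitor, this condition reads*

$$
\tau_M<\tau_*:=c_m/g_*.
$$

*(b) For $\delta>0$, a front always exists, and $\theta_f\le C/\delta$ with $C$ depending only on the channels.*

*Proof.* (a) If $g<\infty$, then $i_c\le gv$. A front must therefore satisfy

$$
0<P(v_*)^2\le(g-g_*)v_*^2.
$$

Conversely, let $g>g_*$ and choose $\beta>0$ with $\beta^2<g-g_*$. For large $\theta$, Eqs. 4 and 7 give

$$
2W[\theta\beta v]\ge\big(Y(\theta\beta)-g_*\big)v^2\ge\beta^2v^2.
$$

So $\beta v$ is a subsolution on $(0,1)$. By (S2) $\theta$ overshoots, and by (S3) a front exists.

(b) Let $2\beta^2=\min J_v$ and $p=\theta\beta v$. Then $S(s,v)\le C\ln(v/s)/(\delta\theta)$, so that

$$
m-m_\infty(0)=\int_0^vm_\infty'(s)\big(1-e^{-S(s,v)}\big)\,ds\le\frac{Cv}{\delta\theta}.
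$$

Hence $I[p]\ge J(v,m)\ge2\beta^2v-Cv/(\delta\theta)$. This is at least $\beta^2v$ once $\delta\theta\ge C/\beta^2$, and $\beta v$ is again a subsolution. ∎

### 3.3 Velocity vs. capacitance spectrum

Two non-ideal capacitors with the same $c_m$ have kernels of equal integral. The kernels cross, so the capacitive currents cannot be compared pointwise. Equation 5, however, only involves the integral of the current, which Eq. 6 does allow us to compare.

**Result 2.** *Let two cables have the same channels and the same $\delta\ge0$. Suppose that their capacitances have the form (2) and satisfy*

$$
\operatorname{Re}c^{(1)}(\omega)\le\operatorname{Re}c^{(2)}(\omega)\quad\text{for all }\omega>0,
$$

*with strict inequality somewhere. If cable 1 has a front, then so does cable 2, and $\theta_f^{(2)}<\theta_f^{(1)}$.*

*Proof.* Let $P$ be the front of cable 1 and $\theta$ its velocity. By Eq. 6,

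$$
P^2=2W^{(1)}[\theta P]\le2W^{(2)}[\theta P].
$$

The inequality is strict at $v=1$. Indeed, the difference of the real parts is analytic on $\omega>0$, hence positive almost everywhere, while $\phi$ is continuous with $\phi(0)=1$.

By (S2), the trajectory $\tilde P$ of cable 2 at this $\theta$ reaches $v=1$ and lies above $P$. Therefore $\tilde P(1)^2\ge2W^{(2)}[\theta P](1)>0$. Thus $\theta$ overshoots in cable 2, and (S3) concludes the proof. ∎

For the non-ideal capacitor, $\operatorname{Re}c=c_m/(1+\omega^2\tau_M^2)$. At fixed $c_m$, **the velocity is therefore strictly increasing in $\tau_M$** wherever the front exists. In particular it exceeds the velocity of the standard cable.

### 3.4 Velocity below and above the critical time

Result 1 shows that any finite activation time restores the front beyond $\tau_*$. The critical time then separates two modes of conduction.

**Result 3.** *Consider the non-ideal capacitor, with $J_v>0$.*

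*(a) If $\tau_M<\tau_*$, then as $\delta\to0$ the velocity tends to its finite value at $\delta=0$.*

*(b) If $\tau_M>\tau_*$, then for every $\delta>0$,*

$$
\frac{g_*-g}{C\,\delta}\le\theta_f\le\frac C\delta, \tag{8}
$$

*where $C$ depends only on the channels. As $\delta\to0$, the product $\delta\theta_f$ tends to a positive limit that depends on the capacitor only through $r_{sc}$.*

*Proof.* (a) Since $D\ge0$, a trajectory for $\delta=0$ is a subsolution for $\delta>0$. Hence $\theta_f(\delta)\le\theta_f(0)$. By (S4), no $\theta<\theta_f(0)$ can overshoot along a sequence $\delta\to0$. This proves the convergence.

(b) Since $g<g_*$, we have $I\le Cv$ with $C$ depending only on the channels. Thus $P\le Cv$, and Eq. 4 gives $D\le C\delta\theta_fv$. Consequently

$$
0<P(v_*)^2\le(g-g_*+C\delta\theta_f)\,v_*^2.
$$

This is the lower bound, and the upper bound is Result 1(b).

Now fix $g$ and the product $\delta\theta$. Then $D[\theta P]$ is a fixed functional of $P$, and

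$$
i_c[\theta P](v)=g\int_0^v\exp\Big(-\frac{\delta}{\tau_M}\,\frac1{\delta\theta}\int_s^v\frac{dy}{P(y)}\Big)ds.
$$

The only remaining parameter is $\delta/\tau_M$, and lowering it increases $W$. By (S2) and (S3), $\delta\theta_f$ is a function of $g$ and $\delta/\tau_M$ that is nondecreasing in the latter. Its limit as $\delta\to0$ therefore exists and depends on the capacitor only through $g=1/r_{sc}$. It is positive by Eq. 8. ∎

Thus, when $r_{sc}>1/g_*$, even an arbitrarily large capacitance cannot slow the front below the bound in Eq. 8.

### 3.5 Velocity near the critical time

We call the maximum in Eq. 7 *non-degenerate* if $v_*$ is unique and $j'(v_*)+g_*>0$. In that case, define

$$
Q(v)=\Big(g_*v^2+2\int_0^vj\Big)^{1/2},
$$

$$
L=\frac2{v_*^2}\int_0^{v_*}\frac{v(v_*-v)}{Q(v)}\,dv,\qquad K=\frac{2\tau_*}{g_*v_*^2}\int_0^{v_*}w\,\tau_a\,Q\,dv.
$$

On $(0,v_*)$, $Q$ is the gradient of the stationary profile obtained by replacing the capacitor with a shunt $g_*$. The length $L$ measures the width of that profile. If $J_v>0$, then $K>0$, because $j'=J_v-w$ vanishes somewhere in $(0,a)$.

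**Result 4.** *Consider the non-ideal capacitor with fixed $c_m$, and suppose that the maximum in Eq. 7 is non-degenerate. Let $(\tau_M,\delta)\to(\tau_*,0)$ through any values for which a front exists. Then*

$$
\theta_f\sim\frac{2L}{(\tau_*-\tau_M)+\sqrt{(\tau_*-\tau_M)^2+4KL\delta}}, \tag{9}
$$

*in the sense that the ratio of the two sides tends to 1.*

The proof is in Appendix 2. In particular,

$$
\theta_f\sim\frac L{\tau_*-\tau_M}\quad(\delta=0),\qquad\qquad\theta_f\sim\sqrt{\frac L{K\delta}}\quad(\tau_M=\tau_*).
$$

With instantaneous activation, the front therefore disappears at $\tau_*$ by becoming infinitely fast. With fast activation, the velocity scales as $\delta^0$, $\delta^{-1/2}$ and $\delta^{-1}$ below, at and above $\tau_*$.

For the cubic current $j=Gv(v-a)(v-1)$ with $G>0$ and $0<a<1/2$, one finds $v_*=2(1+a)/3$ and $Q=\sqrt{G/2}\,v\,|v_*-v|$. Hence

$$
\tau_*=\frac{9c_m}{G(1-2a)(2-a)},\qquad L=\frac{3\sqrt2}{(1+a)\sqrt G}.
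$$

To obtain an order of magnitude, we evaluated Eq. 7 by a coarse quadrature for the parameters of [2], with $h$ and $n$ at rest. The maximum lies about 60 mV above rest and gives $g_*\approx55$ mS/cm². For a capacitance of 1 µF/cm², this means $\tau_*\approx0.02$ ms. The value $\tau_M=1.5$ ms of [3] is about 80 times larger, and corresponds to $g\approx0.67$ mS/cm². This estimate is not used in any proof.

## 4 Discussion

We have examined how a non-ideal capacitor affects the leading edge of a spike. Although the series resistance dissipates energy, it accelerates the front, because it limits the current that the capacitor draws. That current is at most $gV$. If $g<g_*$, the capacitor cannot absorb the steady-state inward current at any velocity, and the balance must be supplied by the lag of the gates. Crack propagation in viscoelastic solids offers an analogy, since there too a finite high-frequency response bounds the driving force that relaxation can balance [13].

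Bédard and Destexhe discussed two departures from the ideal capacitor, the Maxwell-Wagner effect and the Cole-Cole law. Result 1 separates them qualitatively. With instantaneous activation, the first has a critical time, whereas the second supports a front for every relaxation time.

The numerical estimate combines squid channels with a cortical fit, so it is only indicative. It suggests that an excitable membrane with the fitted capacitor would lie well above the threshold. Result 3(b) would then offer a test independent of voltage spectra. For fast activation, the velocity should be proportional to the activation rate and insensitive to the capacitance at fixed $r_{sc}$.

The analysis has limits. We have treated monotone fronts with frozen recovery, and have not addressed their stability or the complete pulse. We have also placed the channels in parallel with the whole capacitive branch, where [3] places the leak, and let the gates respond to $V$. Gates responding to the voltage on the capacitor itself would define a different model.

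In conclusion, within this model the Maxwell-Wagner time determines what limits conduction. The boundary between the two modes, $r_{sc}=1/g_*$, can be read from the steady-state current-voltage curve of the fast currents alone.

## Appendix 1: Selection of the velocity

This appendix proves (S1)–(S4) for every capacitor of the form (2).

### Bounds on the current

Let $0\le u<v$ and $N=\sup_{(u,v]}p$, and set $I[p](0)=0$. Then

$$
I[p](v)\le I[p](u)+C(v-u+N), \tag{10}
$$

$$
I[p](v)\le j(v)+k(T(u,v))+Ce^{-S(u,v)}+C(v-u+N), \tag{11}
$$

with $C$ independent of $p$ and $\delta$.

To see this, split the integrals in Eq. 3 at $s=u$. For $s>u$ we have $T(s,v)\ge(v-s)/N$, so

$$
\int_u^vk(T(s,v))\,ds\le N\int_0^1k+k(1)(v-u).
$$

The corresponding part of $\ell$ is at most $m_\infty(v)-m_\infty(u)$. For $s<u$, the time $T(s,v)$ is at least $T(s,u)$ and at least $T(u,v)$, and likewise for $S$. The first of these bounds shows that $m_\infty-\ell$ is nondecreasing, and gives Eq. 10. The second gives Eq. 11.

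We also need two continuity properties. If $p$ is bounded, continuous and positive, then $I[p]$ is continuous. If moreover $p_n\to p$ uniformly and $\delta_n\to\delta$, then the currents converge pointwise and boundedly. Both follow by dominated convergence in the variable $v-s$, with the majorant $k((v-s)/N)$ for a common upper bound $N$.

Every trajectory is regular. Indeed, $P^2\ge2\int_0^vj$ gives the lower bound near $0$, and also $b>a$. For the upper bound, Eq. 10 with $u=0$ shows that $M=\sup_{(0,v]}P$ satisfies $M^2\le2Cv(v+\theta M)$. Thus

$$
P\le\Lambda v,\qquad\text{where }\Lambda>0\text{ solves }\Lambda^2=2C(1+\theta\Lambda). \tag{12}
$$

Consequently $P^2$ is Lipschitz, uniformly in $\delta$ and for bounded $\theta$.

### Comparison of solutions

**Lemma.** *Let $P_1$ and $P_2$ be regular on $(0,b)$, with $P_1^2\le2W[\theta P_1]$ and $P_2^2\ge2W[\theta P_2]$. Then $P_1\le P_2$.*

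*Proof.* We work on $(0,b']$ with $b'<b$. We first find $v_0\in(0,b']$ such that, for regular $p$,

$$
W[\lambda p]\le\lambda W[p]\quad\text{on }(0,v_0],\ \text{for all }\lambda\ge1. \tag{13}
$$

For the capacitive part, replacing $p$ by $\lambda p$ replaces $\operatorname{Re}c(\omega)$ by $\lambda\operatorname{Re}c(\lambda\omega)$ in Eq. 6. This is at most $\lambda\operatorname{Re}c(\omega)$.

Let $H(\lambda)=\int_0^v(j+D[\lambda p])$ be the ionic part. For $\delta=0$ it is independent of $\lambda$, and positive when $v\le a$. For $\delta>0$, with $S=S(s,y)$ computed from $\lambda p$,

$$
H=\tfrac12j'(0)v^2+w(0)\iint_{0<s<y<v}e^{-S}\,ds\,dy+o(v^2),
$$

$$
\lambda\,\partial_\lambda H=w(0)\iint_{0<s<y<v}Se^{-S}\,ds\,dy+o(v^2).
$$

The errors, as $v\to0$, are uniform in $p$ and $\lambda$. This is because $J_m$ and $m_\infty'$ are continuous, $m$ lies between $m_\infty(0)$ and $m_\infty(v)$, and $e^{-S}$ and $Se^{-S}$ are at most 1.

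Now $S(s,y)=\sigma(y)-\sigma(s)$ for an increasing function $\sigma$. The function $(1-|z|)e^{-|z|}$ has the nonnegative Fourier transform $4\omega^2/(1+\omega^2)^2$. Symmetrizing in $s$ and $y$ therefore gives $\iint(1-S)e^{-S}\ge0$. For small $v$ we obtain $\lambda\partial_\lambda H\le H$, so $H/\lambda$ is nonincreasing. This proves Eq. 13.

Put $\lambda(v)=\max(1,\sup_{(0,v]}P_1/P_2)$, which is finite by regularity. On $(0,v_0]$,

$$
P_1^2\le2W[\lambda(v_0)\theta P_2]\le\lambda(v_0)P_2^2.
$$

Hence $\lambda(v_0)^2\le\lambda(v_0)$, that is, $\lambda(v_0)=1$.

To continue beyond $v_0$, let $p=\theta P_2$, with $\beta v\le p\le Bv$. We claim that $I[\lambda p]-I[p]\le C(\lambda-1)$ for every constant $\lambda\ge1$. This is clear for the term $c_0p$. For the gate it follows from $e^{-S/\lambda}-e^{-S}\le\lambda-1$. For the kernel, substitute $t=T(s,v)$ and note that $p(s)\le Be^{-\beta t}$. The difference is then at most

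$$
B\int_0^\infty\big(k(t/\lambda)-k(t)\big)e^{-\beta t}dt\le B(\lambda-1)\int_0^\infty k(t)e^{-\beta t}dt.
$$

The claim and the monotonicity of $I$ give

$$
P_1(v)^2-P_2(v)^2\le C\int_0^v(\lambda(y)-1)\,dy.
$$

Since $P_2$ is bounded below on $[v_0,b']$, it follows that $\lambda(v)-1\le C\int_0^v(\lambda-1)$. Gronwall's inequality gives $\lambda\equiv1$. ∎

### Construction of trajectories

Iterate the monotone map $P\mapsto\sqrt{2\max(W[\theta P],0)}$ on $[0,1]$, starting from $P=0$. The iterates increase, stay below $\Lambda v$, and have uniformly Lipschitz squares. They therefore converge uniformly. The limit is positive on $(0,a]$, and solves Eq. 5 up to its first positive zero, or up to $1$ if it has none. This is a trajectory, and the Lemma makes it unique. This proves (S1).

By the Lemma, a subsolution lies below $P_\theta$ on their common interval. Hence $P_\theta$ cannot vanish where the subsolution is positive, which proves (S2).

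Extend each trajectory by zero to $[0,1]$, and let $(\theta_n,\delta_n)\to(\theta,\delta)$ with $\theta>0$. A subsequence of the corresponding trajectories $P_n$ converges uniformly. The limit is positive on $(0,a]$ and solves Eq. 5 up to its first positive zero. By uniqueness, it equals $P_\theta$ on $[0,b_\theta]$. In particular, overshooting is an open condition.

### Limits of overshooting trajectories

To prove (S4), suppose that the $P_n$ overshoot and that $P=P_\theta$ does not. Write $b=b_\theta$ and $I=I[\theta P]$, so that $P(b)=0$. We first show that

$$
\liminf_{v\uparrow b}I(v)\ge0. \tag{14}
$$

For $b=1$ this follows from $I\ge j$. For $b<1$, suppose that $I(b-h)\le-\gamma<0$ for arbitrarily small $h$. On $[b-h,b+h]$ we have $P_n^2\le P_n(b)^2+Ch$, and $P_n(b)\to0$. Fix a sufficiently small such $h$. For large $n$, Eq. 10 with $u=b-h$ shows that the current along $P_n$ is at most $-\gamma/2$ on $[b,b+h]$. Then

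$$
P_n(b+h)^2\le P_n(b)^2-\gamma h<0,
$$

which is impossible. This proves Eq. 14.

Letting $v\uparrow b$ in Eq. 10 now gives $-I(u)\le C(b-u+\sup_{[u,b]}P)$. Since $P(u)^2=-2\int_u^bI$, the quantity $M=\sup_{[b-h,b]}P$ satisfies $M^2\le Ch(h+M)$. Hence $M\le Ch$, and $\int dv/P$ diverges at $b$.

In Eq. 11, let $v\uparrow b$, so that $T(u,v)$ and $S(u,v)$ tend to infinity, and then let $u\uparrow b$. Together with Eq. 14, this gives $j(b)\ge0$. Since $b>a$, we must have $b=1$. By Eq. 12, $\int dv/P$ also diverges at $0$. Thus $P$ is a front, and (S4) is proved.

### Existence and uniqueness of the front

The set of overshooting $\theta$ is open. By (S2), it contains every value larger than one of its elements. It excludes small values, because Eqs. 4 and 12 give

$$
W[\theta P_\theta](1)\le\int_0^1j+\tfrac12Y(\theta\Lambda)+C\delta\theta\Lambda<0
$$

for small $\theta$. If it is nonempty, it is therefore an interval $(\theta_f,\infty)$ with $\theta_f>0$. By (S4), $P_{\theta_f}$ is a front.

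Conversely, suppose that $P_\theta$ is a front, and let $\theta'>\theta$. By (S2), $P_{\theta'}\ge P_\theta$ on $[0,1]$, so

$$
P_{\theta'}(1)^2\ge2W[\theta'P_\theta](1)>2W[\theta P_\theta](1)=0.
$$

The strict inequality holds because $c_0>0$ or $k$ is strictly decreasing. Every $\theta'>\theta$ thus overshoots, while $\theta$ does not. Hence $\theta=\theta_f$, and (S3) is proved.

## Appendix 2: Asymptotic analysis near the critical time

This appendix proves Result 4. Put $\varepsilon=\tau_*-\tau_M$, and let $\hat\theta$ be the right side of Eq. 9. It is the positive root of

$$
L/\hat\theta-K\delta\hat\theta=\varepsilon.
$$

Fix $r>0$ with $r\ne1$, and take $\theta=r\hat\theta$ and $P=P_\theta$. By (S3), it suffices to show that, near the limit, $\theta$ overshoots if $r>1$ and does not if $r<1$. Constants may depend on $r$.

Let $\eta=1/\theta+\delta\theta$. The formula and the equation for $\hat\theta$ give $\eta\to0$ and $\varepsilon=O(\eta)$. The quantity

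$$
\Delta=\varepsilon-\frac L\theta+K\delta\theta=(r-1)\Big(\frac L\theta+\frac{K\delta\theta}r\Big)
$$

has the sign of $r-1$, and $|\Delta|\ge\eta/C$. By non-degeneracy and $j'(0)>0$, the ratio $Q(v)/(v|v-v_*|)$ lies between two positive constants.

The capacitive current is $g(v-U)$, where

$$
U(v)=\int_0^v\big(1-e^{-T(s,v)/\tau_M}\big)\,ds
$$

is the voltage on the capacitor. Equation 5 becomes

$$
E(v):=P^2-Q^2=(g-g_*)v^2-2g\int_0^vU+2\int_0^vD. \tag{15}
$$

Since $I\le Cv$, we have $P\le Cv$. The terms of Eq. 15 therefore obey

$$
g-g_*=\frac{g_*\varepsilon}{\tau_M},\qquad0\le U(v)\le\frac1{\theta\tau_M}\int_0^v\frac{s\,ds}{P(s)},\qquad0\le D\le C\delta\theta v. \tag{16}
$$

### Approach to $v_*$

Choose a fixed $\beta\in(0,1/2]$ such that $2\int_0^vj\ge\beta^2Q^2$ on $(0,a]$. Then $P\ge\beta Q$ on that interval. As long as this inequality persists and $v<v_*$,

$$
\int_0^vU\le C\eta\int_0^v\frac{s(v-s)}{Q(s)}\,ds\le C\eta v^2,
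$$

and so $|E|\le C\eta v^2$.

Set $v_1=v_*-R\sqrt\eta$. For $v\le v_1$, the last bound gives $|E|\le CQ^2/R^2$. With $R$ large and fixed, this improves $P\ge\beta Q$ to $P\ge\frac34Q$. By continuity, the trajectory reaches $v_1$ and these bounds hold throughout $(0,v_1]$. In particular, $P\to Q$ locally uniformly on $(0,v_*)$.

We can now evaluate the two integrals in Eq. 15. The function $\theta(1-e^{-T(s,y)/\tau_M})$ tends to $\tau_*^{-1}\int_s^ydz/Q$, and for $y\le v_1$ it is bounded by a constant multiple of this limit. Dominated convergence gives

$$
\theta\int_0^{v_1}U\longrightarrow\frac1{\tau_*}\int_0^{v_*}\frac{z(v_*-z)}{Q(z)}\,dz=\frac{Lv_*^2}{2\tau_*}.
$$

For $\delta>0$, substitute $s=v-\delta\theta z$ in the formula for $\ell$. Then $S\to z/(\tau_a(v)Q(v))$ and $S\ge z/C$. Hence $\ell/(\delta\theta)\to m_\infty'\tau_aQ$, and $D/(\delta\theta)\to w\tau_aQ$ pointwise and boundedly on $(0,v_*)$. Collecting the terms,

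$$
E(v_1)=\frac{g_*v_*^2}{\tau_*}\,\Delta+o(\eta). \tag{17}
$$

Beyond $v_1$ we only need the following consequence of Eqs. 15 and 16:

$$
-C\eta-2gU\le E'\le C\eta. \tag{18}
$$

### The case $r<1$

By Eq. 17, $E(v_1)\le-\gamma\eta$ for a fixed $\gamma>0$. If the trajectory reached $v_*$, Eq. 18 would give

$$
P(v_*)^2=E(v_*)\le-\gamma\eta+C\eta^{3/2}<0.
$$

Hence $\theta$ does not overshoot.

### The case $r>1$

Now $E(v_1)\ge\gamma\eta$ for a fixed $\gamma>0$. As long as $P^2\ge\frac12(Q^2+\gamma\eta)$ on $[v_1,v]$, Eq. 16 gives $U\le C\eta|\ln\eta|$ on that interval. Also $v-v_1\le C(Q(v)+\sqrt\eta)$. By Eq. 18,

$$
P(v)^2\ge Q^2+\gamma\eta-C\eta|\ln\eta|\,(Q+\sqrt\eta).
$$

The last term is at most $C\sqrt\eta\,|\ln\eta|\,(Q^2+\gamma\eta)$. For small $\eta$ we therefore obtain the stronger bound $P^2\ge\frac34(Q^2+\gamma\eta)$. By continuity it holds up to $v=1$, and $\theta$ overshoots. This completes the proof of Result 4. ∎

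## References

1. Rall, W. 1995. *The Theoretical Foundation of Dendritic Function.* MIT Press, Cambridge MA.
2. Hodgkin, A.L. and A.F. Huxley. 1952. A quantitative description of membrane current and its application to conduction and excitation in nerve. *J. Physiol.* **117**: 500-544.
3. Bédard, C. and A. Destexhe. 2008. A modified cable formalism for modeling neuronal membranes at high frequencies. *Biophys. J.* **94**: 1133-1143. arXiv:0705.3759.
4. Lazarevich, I.A. and V.B. Kazantsev. 2013. Dendritic signal transmission induced by intracellular charge inhomogeneities. arXiv:1308.0821.
5. Pettersen, K.H., H. Lindén, T. Tetzlaff and G.T. Einevoll. 2013. On $1/f^\alpha$ power laws originating from linear neuronal cable theory. arXiv:1305.2332.
6. Fife, P.C. and J.B. McLeod. 1977. The approach of solutions of nonlinear diffusion equations to travelling front solutions. *Arch. Ration. Mech. Anal.* **65**: 335-361.
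7. Tsai, J.-C. and J. Sneyd. 2005. Existence and stability of traveling waves in buffered systems. *SIAM J. Appl. Math.* **66**: 237-265.
8. Mielke, A. and S. Reichelt. 2021. Traveling fronts in a reaction-diffusion equation with a memory term. arXiv:2104.12758.
9. Kitamachi, A. and H. Ishii. 2026. Existence and uniqueness of asymptotic traveling waves in a time-fractional bistable reaction-diffusion equation. arXiv:2611.13605.
10. Muratov, C.B. 2000. A quantitative approximation scheme for the traveling wave solutions in the Hodgkin-Huxley model. *Biophys. J.* **79**: 2893-2901.
11. Cole, K.S. and R.H. Cole. 1941. Dispersion and absorption in dielectrics. I. Alternating current characteristics. *J. Chem. Phys.* **9**: 341-351.
12. Nohel, J.A. and D.F. Shea. 1976. Frequency domain methods for Volterra equations. *Adv. Math.* **22**: 278-304.
13. Persson, B.N.J. and E.A. Brener. 2005. Crack propagation in viscoelastic solids. *Phys. Rev. E* **71**: 036123.
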